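# Learning to Bid for Uplift on Any Budget: Minimax Regret in First-Price Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An auto-bidder enters $T$ first-price auctions with a hard budget $B$. It must learn both the causal uplift of an impression and the highest competing bid (HoB), each linear in a $d$-dimensional context. Known guarantees require $B$ to be proportional to $T$. We show that minimax regret is governed by the *reach* $W$, the largest expected number of impressions that the budget can buy. For every budget and every HoB noise distribution, we give polynomial-time algorithms with regret $\widetilde O(\sqrt{dW})$ when the HoB is revealed and $\widetilde O(W^{2/3}+\mathrm{poly}(d)\sqrt W)$ under win/loss feedback. Lower bounds match the first rate and the leading term of the second. For Lipschitz noise and fixed $d$, the rates become $(BT)^{1/4}$ and $(BT)^{1/3}$. The main tool is exploration with exponentially distributed bids, under which winning prices follow a linear model without selection bias.

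## 1. Introduction

An auto-bidder in display advertising sees far more auctions than its advertiser can afford to win. It must find the few impressions worth buying, and pay for that search out of the same budget. It knows neither the uplift caused by an ad nor the price needed to show it.

Hu et al. (2026) formulate this joint learning problem for first-price auctions. They prove regret $\widetilde O(d\sqrt T)$ when the HoB is revealed, and $\widetilde O(d\sqrt T+d^{2/3}T^{2/3})$ when only wins and losses are observed. They assume a Lipschitz noise CDF and a budget proportional to $T$.

The budget assumption excludes the campaigns for which learning is hardest to afford. Suppose the HoB is uniform on $[0,1]$ and $B=1$. The campaign can buy about $\sqrt T$ impressions, so a $\sqrt T$ regret bound says nothing. A few uniformly random bids, the usual way to learn competition from binary feedback, would exhaust the budget. Can such a campaign still learn to bid well? We show that it can, and we determine the cost.

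**Our Contributions.** There are three.

- **Minimax regret for every budget.** Under full-information feedback, the minimax regret is $\widetilde\Theta(\sqrt{dW})$. The algorithm does not know $W$, and the noise may have atoms. Even when $B=\Theta(T)$, this improves the earlier bound by a factor $\sqrt d$.

- **Exploration that is paid for per win.** With an exponential bid, the win probability is exactly log-linear in the context, and the winning price is linear plus context-independent noise. This gives regret $\widetilde O(d^{2/3}W^{2/3})$ under binary feedback.

- **A dimension-free leading term under binary feedback.** A second layer of exploration, using nearly optimal bids, gives regret $\widetilde O(W^{2/3}+\mathrm{poly}(d)\sqrt W)$. We also prove an $\Omega(W^{2/3})$ lower bound. To our knowledge, the dimension-free leading term is new even with known values and no budget.

### 1.1. Related Work

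**Learning in Online Ad Auctions:** Wen et al. (2025) introduce joint uplift and HoB learning without a budget. They obtain $\widetilde O(d\sqrt T)$ for linear HoBs with smooth noise, a lower bound $\Omega(\sqrt{dT})$, and $\widetilde O(d^{1/3}T^{2/3})$ for context-free HoBs under binary feedback. Binary-feedback bidding is closely related to posted pricing, where $T^{2/3}$ regret is unavoidable (Kleinberg and Leighton 2003). For linear valuations, Tullii et al. (2024) and Xu and Wang (2026) attain this exponent with a polynomial factor in $d$. Our Section 3.3 adapts the probe-and-redirect rule of Xu and Wang to rare wins.

**Online Bidding with Constraints:** Wang et al. (2023) and Fu et al. (2026) study budgeted first-price bidding with observed values. Lin et al. (2026) learn treatment effects under a budget with known costs. These works fix the budget per round. Bounds for contextual bandits with knapsacks reach budgets of order $\sqrt T$ but grow polynomially in $T$ (Agrawal and Devanur 2016, Chzhen et al. 2023). Without contexts, resource-dependent bounds are known for limited-supply pricing and bandits with knapsacks (Babaioff et al. 2015, Badanidiyuru et al. 2018). Our pacing rule is a log-barrier form of dual mirror descent (Balseiro et al. 2023).

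**Causal Measurement and Selective Sampling:** Our full-information experiment combines ghost ads (Johnson et al. 2017) with randomization between plausible actions (Krishnamurthy et al. 2018). Its analysis uses an epoch induction in the style of Simchi-Levi and Xu (2022). We also use "knows what it knows" regression (Li et al. 2008) and local case-control sampling (Fithian and Hastie 2014). The invariance behind exponential bids is an additive counterpart of one known for size-biased regression (Chen 2010).

### 1.2. Roadmap

Section 2 gives the model. Section 3 develops the tools for learning competition, and Section 4 combines them with pacing and uplift learning. Section 5 states the guarantees, and Section 6 concludes. Full proofs are in the Electronic Companion.

## 2. Problem Formulation

*Notation.* Let $\beta=B/T$ and $\iota=\lceil C_0\log(2dT(1+T/B))\rceil$, where $C_0$ is a large absolute constant. The letters $c,C$ denote absolute constants independent of $C_0$, and $\widetilde O$ hides powers of $\iota$. "With high probability" means outside an event of probability $O(e^{-\iota})$. We use polynomially many such events, and our per-round losses are $O(\iota)$, so all failures together add $O(1)$ to regret.

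In round $t$ the bidder sees $x_t\in\mathbb R^d$ and submits $b_t\in[0,1]$, which may not exceed its remaining budget. With HoB $m_t$, let $o_t=\mathbf 1[b_t\ge m_t]$. The bidder pays $b_to_t$ and observes $o_t$ and the outcome $v_{t,o_t}\in[0,1]$. Under *full-information* feedback it also observes $m_t$. Under *binary* feedback it does not.

**Assumption 2.1.** The tuples $(x_t,m_t,v_{t,0},v_{t,1})$ are i.i.d., and the outcomes are independent of $m_t$ given $x_t$. Moreover,
$$\mathbb E[v_{t,1}-v_{t,0}\mid x_t]=v(x_t)=\theta_*^\top x_t\in[0,1],\qquad m_t=\phi_*^\top x_t+\xi_t\in(0,1].$$
Here $\|x_t\|,\|\theta_*\|,\|\phi_*\|\le1$, and $\xi_t$ is independent of $x_t$ with an arbitrary unknown CDF $G$.

This is the model of Hu et al. (2026) without the Lipschitz and linear-budget assumptions. The baseline $\mathbb E[v_{t,0}\mid x_t]$ is an arbitrary function.

*Benchmark and reach.* Write $F_x(b)=G(b-\phi_*^\top x)$ and $F_t=F_{x_t}$. Let $\Pi$ be the set of randomized stationary policies whose expected spend per round is at most $\beta$. For $\pi\in\Pi$, let $q_\pi(x)$ be its win probability and $\mathrm{val}(\pi)=\mathbb E[F_x(b)(v(x)-b)]$. Define
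$$\mathrm{OPT}=\sup_{\pi\in\Pi}\mathrm{val}(\pi),\qquad W=T\sup_{\pi\in\Pi}\mathbb E\,q_\pi(x),$$
$$\mathrm{Regret}_T=T\,\mathrm{OPT}-\mathbb E\sum_t o_t(v_{t,1}-v_{t,0}-b_t).$$
Averaging a budget-feasible algorithm over rounds and histories gives a policy in $\Pi$. Hence every such algorithm satisfies
$$\mathbb E\sum_t o_t\le W,\qquad \mathrm{Regret}_T\le2W.\tag{1}$$

We use the following standard facts. Part (a) is the exponential supermartingale bound. Part (b) combines Hoeffding's inequality with the bounds of Abbasi-Yadkori et al. (2011).

**Fact 2.2.**

(a) Let $o_s$ be adapted indicators with conditional means $p_s$, and fix $r\in(0,1]$. With high probability, $|\sum_{s\le n}(o_s-p_s)|\le r\sum_{s\le n}p_s+\iota/r$ for all $n$.

(b) Take $n\le T$ features $f_s\in\mathbb R^k$ with responses $\psi^\top f_s+\text{bias}_s+\text{noise}_s$. Assume $|\text{bias}_s|\le\nu$, $|\text{noise}_s|\le\iota$, and $\|f_s\|,\|\psi\|\le e^{\iota/4}$. Let $A_n=e^{-\iota}I+\sum_{s\le n}f_sf_s^\top$, and let $\hat\psi$ be the corresponding ridge estimate. Then $\sum_s\min\{1,\|f_s\|^2_{A_{s-1}^{-1}}\}\le Ck\iota$, and with high probability
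$$|f^\top(\hat\psi-\psi)|\le(K\iota^2+\nu\sqrt n)\,\|f\|_{A_n^{-1}}.$$
For martingale noise, this holds for all $f,n$ with $K=\sqrt k$. For noise that is independent and centered given the features, it holds for fixed $f,n$ with $K=1$.

A *selective regression of accuracy* $\alpha\le1$ calls $f$ *known* if $\|f\|_{A^{-1}}\le\alpha/(2K\iota^2)$, and takes samples only at unknown features. By (b), it takes $\widetilde O(kK^2/\alpha^2)$ samples. Its error at known features is at most $\alpha$, provided
$$\nu\le\alpha/(\iota\sqrt k).\tag{2}$$
By (a) with $r=1/2$, the conditional probabilities of taking a sample also sum to $\widetilde O(kK^2/\alpha^2)$. We use $K=\sqrt k$ unless stated otherwise.

## 3. Learning Auction Competition at the Scale of the Budget

Our pacing rule fixes a shadow price $\rho_t\ge1$ before $x_t$ arrives. The bidder then tries to maximize $F_t(b)(v(x_t)-\rho_tb)$, so useful bids are at most $1/\rho_t$. The *scale* $\sigma_t\le1$ is the power of two with $1\le\rho_t\sigma_t<2$. The pacing rule ensures $\sigma_t\ge e^{-\iota/10}$, so there are $O(\iota)$ scales.

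### 3.1. Exponential Bids

Fix a scale $\sigma$, and let $E$ be an independent standard exponential variable.

**Lemma 3.1 (Exponential bids remove selection bias).** There are an affine function $a(x)\ge0$, a CDF $\Gamma$ vanishing below $-\iota$, and a constant $Z$ with the following properties.

1. $F_x(\sigma b)=\Gamma(b-a(x))$ for all $b$.
2. The bid $\sigma E$ wins with probability $p_\sigma(x)=Ze^{-a(x)}$, and $F_x(\sigma b)\le e^bp_\sigma(x)$.
3. Given $x$ and a win, there is a centered variable $\zeta$ with $|\zeta|\le\iota$ such that $E=a(x)+\zeta$ whenever $E\le\iota$.

By part 3, regressing winning prices on contexts estimates $a$. By part 2, a sample arrives with probability at least a constant times the win probability of any useful bid. The cost of exploration can therefore be charged to its samples, however rare wins are.

*Normalized bids.* A normalized bid $b$ stands for the bid $\sigma b$, and its *offset* is $z=b-a(x)$. Put $w=v(x)/(\rho\sigma)\in[0,1]$ and $\omega=w-a(x)$. Up to the factor $\rho\sigma<2$, the Lagrangian payoff is $\Gamma(z)(\omega-z)$. The best payoff,
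$$U(\omega)=\sup_z\Gamma(z)(\omega-z),$$
is nonnegative, nondecreasing, convex, and 1-Lipschitz. The *loss* of a round is $U(\omega)$ minus the conditional expected payoff of the submitted bid.

Our algorithms use *nominal values* $w'\le1$ in place of $w$, and we write $\omega'=w'-a(x)$. Since only positive bids win,
$$\Gamma(z)>0\ \Longrightarrow\ \omega'-z\le1.\tag{3}$$

### 3.2. Full-Information HoB Feedback

Here exponential bids can be simulated. In each round and for each scale $\sigma$, draw $E$. If $\sigma E\ge m_t$, add the sample $((x_t,1),E)$ to that scale's ridge regression.

In round $t$, let $\sigma=\sigma_t$, and let $\hat a_t$ be its fitted value. Let $r_t$ be the least power of two that is at least $\iota^2\|(x_t,1)\|_{A^{-1}}$. For a proposed value $v'\le5$, define a bid $b_t(v')$ as follows.

If $r_t>1$ or $v'\le0$, bid zero. Otherwise take the $n$ earlier rounds with the same pair $(\sigma_t,r_t)$. Let $\hat\Gamma$ be the empirical CDF of their residuals $m_s/\sigma-\hat a_s$, or zero if $n=0$. Set
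$$\delta_t=\frac{\iota}{\sqrt{n+1}},\qquad \bar F(u)=\Big(\sqrt{\hat\Gamma(u-\hat a_t+2r_t)}+\delta_t\Big)^2.$$
Choose $u\ge0$ to maximize $\bar F(u)(v'-\rho_t\sigma u)$, and let $b_t(v')=\min\{1,\sigma(u+4r_t)\}$.

**Lemma 3.2 (Shading error).** We always have $\rho_tb_t(v')\le13$. Let $e_t(v')$ be the suboptimality of $b_t(v')$ for the objective $F_t(b)(v'-\rho_tb)$. There are variables $g_t\ge0$ with $\mathbb E\sum_tg_t=\widetilde O(d)$ such that, for all $v'\le5$,
$$e_t(v')\le\sqrt{g_tF_t(b_t(v'))}+g_t.$$

### 3.3. Binary HoB Feedback and Win-Rate Tables

All bids in this subsection and the next are normalized. A *table* of resolution $r\le1/2$ has entries $j$ with offsets $z_j=z_0+jr$, where $z_0$ is fixed but may be unknown. Each use requires a *center* $\hat b$ with $|\hat b-a(x)-z_0|\le r$.

An entry is *open* until it has recorded $\lceil\iota/r^2\rceil$ wins, and *closed* afterward.

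- Playing an open entry, called a *probe*, means bidding $\hat b+(j+1)r$ and recording the result.
- Playing a closed entry means bidding $\hat b+(j+3)r$ and recording nothing.

After $k_j$ wins in $n_j$ probes, set
$$u_j=\min\{1,(1+2r)(k_j+\iota/r)/n_j\},$$
with $u_j=1$ initially. The *score* of entry $j$ at nominal value $w'$ is $u_j[w'-\hat b-(j-2)r]_+$.

**Lemma 3.3 (Tables).** Consider tables with a common resolution $r$ and offsets in $[-2\iota,2\iota]$. Suppose each real number lies in $\widetilde O(1)$ of their intervals $[z_j,z_{j+2}]$. Let $p_t$ be the win probability of a play. With high probability:

1. We have $u_j\ge\max\{\Gamma(z_j),1/T\}$, and closed entries have $u_j\le(1+Cr)\Gamma(z_{j+2})$. The score is at least $\Gamma(z)(\omega'-z)$ for every $z\in(z_{j-1},z_j]$.
2. The sum of $u_j+p_t$ over all probes is $\widetilde O(r^{-3})$.
3. Over all plays with positive score, the total score exceeds the total payoff at the nominal values by at most $\widetilde O(r\sum_tp_t+r^{-2})$.

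A *complete* table has $z_0=0$ and covers the offsets $[-\iota-1,1]$. Its top score is therefore at least $U(\omega')$.

### 3.4. Binary HoB Feedback and Low-Cost Exploration

An exponential sample costs $\widetilde O(1)$, so learning $a$ to accuracy $\epsilon$ this way costs $\mathrm{poly}(d)/\epsilon^2$. Nearly optimal bids are much cheaper. They are also informative, because lowering an optimal bid must lower its win rate.

Each offset used for this purpose needs its own regression. However, convexity of $U$ lets about $1/D$ offsets serve all contexts, at an average cost of about $D^2$ per sample. We call these offsets *anchors*. Fix
$$\kappa=(d\iota)^{-2},\qquad (2T)^{-1/3}\le\epsilon\le\kappa^{30},\qquad \eta=\epsilon/\kappa^3,\qquad D=\kappa^5,\qquad s=D^2.\tag{4}$$
Suppose an estimate $\hat a$ with $|\hat a-a(x)|\le\eta$ is available. The *coarse table* is a complete table with resolution $\eta$ and center $\hat a$. The *class* of a closed coarse entry is $\lfloor D^{-1}\log u_j\rfloor$.

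A class is *called* through one of its entries $j$ and a nominal value $w'$. Every call must satisfy three conditions:

- The score of $j$ is positive and at least $U(\omega')$.
- $|w'-w|\le\iota\eta/\kappa$.
- Either $w'\ge w$ or $u_j>\kappa$.

The first call fixes the anchor $(q,z)=(u_j,z_{j+2})$. Let $J$ denote a fresh standard logistic variable. Successive calls perform the following steps.

1. *Calibration.* For $i=0,\dots,4\iota$, let $y_i=z+(i-3\iota)s$, and spend $\lceil\iota/(q\eta^2)\rceil$ calls on the bid $\hat a+y_i+sJ$. Stop at the first $i$ whose win frequency is at least $q(1-\iota s+is/8)$. Denote that offset by $y$ and that frequency by $\hat q$.

2. *Training.* Maintain a selective regression of accuracy $\kappa^2\epsilon$ with features $(x,1,b)$. If either point $b=\hat a+y\pm\iota\eta$ is unknown, bid $b+sJ$ at such a point and toss a fair coin. On heads, record the response 1 if the bid wins. On tails, record the response 0 with probability $q$. Otherwise record nothing.

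The class is *ready* at $x$ if calibration is finished and both points are known. In that case, let $b^*$ be a point between them whose fitted value is $\hat q/(\hat q+q)$.

**Lemma 3.4 (Anchors).** With high probability, these steps are well defined and the following hold.

1. Each calibrated class has a fixed $y^*$ with $|y^*-y|\le C\eta$. Whenever the class is ready, $|b^*-a(x)-y^*|\le\epsilon$, and the bid $b^*+sJ$ wins with probability $\hat q(1\pm C\kappa^2\epsilon)$.
2. In a call to a ready class, making this bid with probability $(1-\iota s)q/\hat q$, and abstaining otherwise, loses at most $C\iota Dq$.
3. All calibration and training rounds together lose $\widetilde O(\epsilon^{-2})$.

Each closed coarse entry $j$ has a *fine table*, used only when its class is ready. This table has resolution $\epsilon$, center $b^*-y+j\eta$, and indices $|i|\le\iota\eta/\epsilon$. By part 1, it covers the coarse interval $(z_{j-1},z_j]$, and the family of fine tables satisfies the conditions of Lemma 3.3.

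## 4. Pacing and Uplift Learning for Constrained Auto-Bidding

### 4.1. Pacing by Account Balance

An account receives $\beta$ each round and is charged $\gamma_t\ge0$. Its balance satisfies $S_1=\beta$ and $S_{t+1}=S_t-\gamma_t+\beta$. Let $N_t$ count the positive charges before round $t$. Set
$$\Lambda=30\iota,\qquad h_t=2\Lambda\sqrt{1+N_t},\qquad \rho_t=1+h_t/S_t.$$

**Lemma 4.1 (Pacing).** If $\rho_t\gamma_t\le\Lambda$ for all $t$, then $S_t\ge\beta$, $\sum_{t\le n}\gamma_t\le n\beta$, and
$$\sum_{t\le n}(\rho_t-1)(\beta-\gamma_t)\le C\iota^2\sqrt{1+N_{n+1}}.$$

Any bid of at most $\Lambda/\rho_t$ is at most $S_t/2$.

### 4.2. The Full-Information Algorithm

The algorithm tosses a coin between two bids. When the revealed HoB lies between them, the coin alone decides whether the ad is shown. These rounds form an exact randomized experiment.

**Algorithm 1.** Use phases of lengths $1,2,4,\dots$, truncating the last. Start with $\hat v_1=0$. Each phase $i$ opens a new account and a new ridge regression for uplift, with design matrix $A_t$. The procedure of Section 3.2 runs across phases. In each round:

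1. Set $R_t(x)=\min\{1,\iota^2\|x\|_{A_t^{-1}}\}$ and $b_t^\pm=b_t(\hat v_i(x_t)\pm4R_t(x_t))$.
2. Submit one of $b_t^\pm$, chosen by a fair coin. Stop permanently if it exceeds the remaining budget.
3. If exactly one of the two bids would have won, add the sample $(x_t,\,2(2o_t-1)v_{t,o_t})$.
4. Let $\bar c_t$ and $\Delta_t$ be the mean and the absolute difference of the two payments $b_t^\pm\mathbf 1[b_t^\pm\ge m_t]$. With sums taken within the phase, charge
$$\gamma_t=\bar c_t+\sqrt\iota\,\big(\sqrt{V_t}-\sqrt{V_{t-1}}\big),\qquad V_t=\frac{\beta^2}{4\iota}+\sum_{\tau\le t}\Delta_\tau^2.$$

At the end of the phase, let $\hat v_{i+1}$ be the ridge fit clipped to $[0,1]$.

The charge does not depend on the coin. This keeps the design independent of the regression noise, which saves a factor $\sqrt d$. The second term of the charge is a reserve that covers the coin's effect on actual spending.

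### 4.3. Learning Uplift Values from Binary Feedback

Suppose a bid wins with probability $p$, estimated by $\hat p$. A *balanced sample* keeps a win with probability $1-\hat p$ and a loss with probability $\hat p$. Its response is $2(2o_t-1)v_{t,o_t}$.

The round is kept with probability at least $p(1-\hat p)$. Given that it is kept, the probability of a win differs from $1/2$ by at most $|p-\hat p|/(2p(1-\hat p))$. By Assumption 2.1, the response therefore estimates $v(x_t)$ with
$$|\text{bias}|\le\frac{2|p-\hat p|}{p(1-\hat p)}.\tag{5}$$

*Screening at accuracy $\alpha$.* Let $\alpha'=\alpha/(\iota^2\sqrt d)$. An *experiment* submits the normalized bid $E$ with probability $1/2$ and abstains otherwise. Perform the first step that applies.

1. If $(x,1)$ is unknown to a selective regression for $a$, of accuracy $\alpha'$ and with $K=1$, experiment. On a win, record $E$.
2. If this step has produced fewer than $M=\lceil\iota/\alpha'^2\rceil$ wins, experiment. After the $M$th win, set $\hat Z=M/\sum e^{-\hat a_t}$, summing over the rounds of this step.
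3. If $x$ is unknown to a selective regression for $v$ of accuracy $\alpha$, experiment and take a balanced sample with $\hat p=\hat Ze^{-\hat a}$.
4. Otherwise the round *passes*, with estimates $\hat a$ and $\hat w=\hat v/(\rho\sigma)$.

**Lemma 4.2 (Screening).** Suppose rounds are assigned to this procedure before their contexts are drawn. With high probability, its experiments lose $\widetilde O(d^2/\alpha^2)$ in total, and every passing round has $|\hat a-a(x)|\le\alpha$ and $|\hat w-w|\le\alpha$.

### 4.4. The Binary-Feedback Algorithm

**Algorithm 2.** Keep one account and charge it the actual payments. Run stages $i=0,1,\dots$, ending stage $i$ at its $n$th win, where $n=2^i$. Each stage has fresh regressions, tables, and anchors for each scale. A round ends as soon as the algorithm bids or abstains.

*Basic mode*, used when $n^{-1/3}>\kappa^{30}$. Set $\epsilon=\min\{1/2,(d^2/n)^{1/3}\}$ and screen at accuracy $\epsilon$. If the round passes, score a complete table of resolution $\epsilon$ and center $\hat a$ at $w'=\min\{1,\hat w+\epsilon\}$. Play the top entry, or abstain if its score is zero.

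*Refined mode*, used otherwise. Set $\epsilon=n^{-1/3}$, adopt (4), and screen at accuracy $\alpha=\epsilon/\kappa$. Maintain a second selective regression for $v$, of accuracy $\epsilon$, with normalized fit $\tilde w$. A passing round proceeds as follows.

1. If the second regression knows $x$, set $w'=\min\{1,\tilde w+\epsilon\}$ and go to Step 4.

2. Set $w^+=\min\{1,\hat w+\alpha\}$ and $w^-=w^+-\iota\eta/\kappa$. Let $j$ be the top coarse entry at $w^-$.
   - *Low case:* if its score is positive and $u_j>\kappa$, keep $j$, with nominal value $w^-$.
   - *High case:* otherwise replace $j$ by the top coarse entry at nominal value $w^+$. Abstain if its score is zero.

3. If $j$ is open, probe it. If $j$ is closed, the low case holds, and $u_j>1-\kappa$, set $w'=w^+$ and go to Step 4. Otherwise call the class of $j$. If the class is ready, set $\hat p=(1-\iota s)q$, capped at $1/2$ in the high case. Bid $b^*+sJ$ with probability $\hat p/\hat q$, abstain otherwise, and take a balanced sample for the second regression.

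4. Score the coarse entries at $w'$, replacing each closed entry of a ready class by the entries of its fine table. Abstain if the top score is zero. If the top entry is a closed coarse entry, call its class. Otherwise play it.

Normalized bids are clipped to $[0,4\iota]$ and actual bids to $[0,1]$. Lemma 4.1 then makes Algorithm 2 budget-feasible on every path. Clipping an actual bid at 0 or 1 does not change the auction outcome and cannot raise the payment. Clipping at $4\iota$ occurs only on a failure event, so the analysis lets the unclipped bid decide the auction. If a step is undefined on a failure event, the algorithm abstains.

## 5. Regret Guarantees and Lower Bounds

Both algorithms take only $(d,T,B)$ as input and run in polynomial time.

### 5.1. Full-Information Feedback

**Theorem 5.1.** Under Assumption 2.1, for every $B>0$, Algorithm 1 has
$$\mathrm{Regret}_T=\widetilde O\big(\sqrt{dW}\big).$$

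*Proof sketch.* Uplift error matters only where two good policies have different win probabilities. The pair $b_t^\pm$ collects samples in those places, which gives a recursion that telescopes across phases. The remaining errors are charged to rounds in which a candidate bid wins.

### 5.2. Binary Feedback

**Theorem 5.2.** Under Assumption 2.1, for every $B>0$, Algorithm 2 has
$$\mathrm{Regret}_T=\widetilde O\Big(\min\big\{d^{2/3}W^{2/3},\ W^{2/3}+d^{31}\sqrt W\big\}\Big).$$

*Proof sketch.* A basic stage with $n$ wins loses $\widetilde O(\epsilon n+d^2/\epsilon^2)$. A refined stage uses expensive exponential samples only for coarse accuracy and obtains fine accuracy at the anchors. It loses $\widetilde O(\epsilon n+1/\epsilon^2)$.

The exponent 31 is not optimized. The second bound identifies the leading term as $W$ grows, while the first is the relevant bound for moderate $W$.

### 5.3. Lower Bounds

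**Theorem 5.3.** Let $d\ge2$ and $\max\{d^2,8B\}\le N\le T/2$. Consider instances satisfying Assumption 2.1 with $W\le2N$, $\mathbb E\xi_t=0$, and $G$ Lipschitz with constant $\max\{4,2N^2/(BT)\}$. On this class, every algorithm has worst-case regret at least $c\sqrt{dN}$ under full-information feedback and at least $c(N^{2/3}+\sqrt{dN})$ under binary feedback.

**Corollary 5.4 (Lipschitz markets).** Let $d\ge2$, $L\ge8$, and $2d^4/(LT)\le B\le T/(2L)$. Over instances with $L$-Lipschitz $G$, the minimax regret is $\widetilde\Theta(\sqrt d\,(LBT)^{1/4})$ under full-information feedback. Under binary feedback it is $\widetilde\Theta((LBT)^{1/3})$ once $LBT$ exceeds a fixed power of $d$.

*Proof.* As Hu et al. (2026) observe, $F_x(b)\le Lb$ gives $\mathbb EF_x(b)\le\sqrt{L\,\mathbb E[bF_x(b)]}$. Hence $W\le\sqrt{LBT}$. Apply Theorems 5.1 and 5.2, and Theorem 5.3 with $N=\sqrt{LBT/2}$. ∎

## 6. Conclusion

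Up to logarithms, the worst-case cost of learning uplift and competition depends on the horizon and the budget only through the number of impressions the budget can buy. In the example of Section 1, with fixed $d$, a unit budget buys about $\sqrt T$ impressions. Its regret is only $\widetilde O(T^{1/4})$ under full information and $\widetilde O(T^{1/3})$ under binary feedback.

One gap remains. Under binary feedback, the lower-order term lies between $\sqrt{dW}$ and $d^{31}\sqrt W$, and we do not determine its exact dependence on $d$.

# Electronic Companion

## EC.1. Auxiliary Estimation Results

### Proof of Lemma 3.1

Let $\varphi(x)=\phi_*^\top x/\sigma$, and let $\varphi_0$ be its essential infimum. Since $m>0$ and $\xi$ is independent of $x$, we have $\xi/\sigma\ge-\varphi_0$ almost surely.

Given $x$, the density of $E-\varphi(x)$ at $z$, restricted to a win, is
$$e^{-\varphi(x)}\,e^{-z}G(\sigma z).$$
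This formula holds on the whole line, because $G(\sigma z)=0$ for $z<-\varphi(x)$. So the win probability is proportional to $e^{-\varphi(x)}$, and the law of $E-\varphi(x)$ given a win does not depend on $x$.

Given a win, $\zeta'=\min\{E-\varphi(x),\iota-\varphi_0\}$ lies in $[-\varphi_0,\iota-\varphi_0]$. It equals $E-\varphi(x)$ when $E\le\iota$. Let $\mu$ be its mean, and set $a=\varphi+\mu$ and $\zeta=\zeta'-\mu$.

Then $a\ge0$, and $m/\sigma-a(x)=\xi/\sigma-\mu\ge-\iota$. Let $\Gamma$ be the CDF of this variable. Finally, $p_\sigma(x)=\mathbb E[e^{-m/\sigma}\mid x]\ge e^{-b}F_x(\sigma b)$. The coefficient vector of $a$ has norm at most $3\iota/\sigma$, so Fact 2.2 applies to it. ∎

### Proof of Lemma 3.2

The maximizer satisfies $\rho_t\sigma u\le v'\le5$. Hence $\rho_tb_t(v')\le13$ and $b_t(v')\le9\sigma$.

For one scale, condition on all contexts and all simulated win indicators. The variables $\zeta$ of Lemma 3.1 are then independent and centered. By Fact 2.2(b), $|\hat a_t-a(x_t)|\le r_t$ for all $t$ with high probability.

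The pair $(\sigma_s,r_s)$ is chosen before $\xi_s$ is seen. So the true residuals belonging to one pair form an initial segment of an i.i.d. sequence from $\Gamma$. The relative Vapnik–Chervonenkis inequality for half-lines (Boucheron et al. 2005, Theorem 5.1) shows that their empirical CDF satisfies $\sup_z|\sqrt{\Gamma_n(z)}-\sqrt{\Gamma(z)}|\le C\sqrt{\iota/n}$ with high probability. This bound is at most $\delta_t$. Also,
$$\Gamma_n(u-a(x_t))\le\hat\Gamma(u-\hat a_t+2r_t)\le\Gamma_n(u+4r_t-a(x_t)).$$
Therefore $F_t(\sigma u)\le\bar F(u)\le\big(\sqrt{F_t(\sigma(u+4r_t))}+2\delta_t\big)^2$, which also holds when $n=0$.

Suppose $v'>0$, since otherwise $e_t(v')=0$. If $r_t\le1$ and $q=F_t(b_t(v'))$, these bounds give
$$e_t(v')\le8r_tq+20\delta_t\sqrt q+20\delta_t^2,\qquad q\le e^9p_\sigma(x_t).$$
If $r_t>1$, then $e_t(v')\le5e^5p_\sigma(x_t)$. So we may take
$$g_t=C\,p_{\sigma_t}(x_t)\min\{1,r_t^2\}+C\delta_t^2\,\mathbf 1[r_t\le1],$$
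and $g_t=18$ on the failure event.

Since $p_\sigma(x_t)$ is the probability that $x_t$ enters the regression, the first terms have expected sum $\widetilde O(d)$ by Fact 2.2(b). The second terms form a harmonic sum for each of $O(\iota^2)$ pairs, so they total $\widetilde O(1)$. ∎

### Proof of Lemma 3.3

A probe has offset in $[z_j,z_{j+2}]$. Fact 2.2(a) therefore gives
$$\Gamma(z_j)\le u_j\le(1+4r)\Gamma(z_{j+2})+4\iota/(rn_j).\tag{6}$$
At closing, $\iota/r\le rk_j$, so the same fact gives $u_j\le(1+Cr)\Gamma(z_{j+2})$. The bound $u_j\ge1/T$ follows from the definition. The bracket in the score lies between $\omega'-z_{j-1}$ and $\omega'-z_{j-3}$. This proves part 1.

Over the probes of one entry, $\sum p_t\le C\iota/r^2$ by Fact 2.2(a), and $\sum u_j\le1+\sum_{n\le T}C\iota/(r^2n)$. The overlap condition allows only $\widetilde O(1/r)$ entries. This proves part 2.

The bracket is at most $C\iota$, so score minus nominal payoff is at most $C\iota(u_j-p_t)_++5rp_t$. A closed entry is played at offset at least $z_{j+2}$, so for it this quantity is $O(\iota rp_t)$.

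For probes, put $\vartheta_j=(\Gamma(z_j)+1/T)/(\Gamma(z_{j+2})+1/T)$. By (6),
$$(u_j-p_t)_+\le u_j-\Gamma(z_j)\le(1-\vartheta_j+4r)u_j+3/T+4\iota/(rn_j).$$
The first probe contributes at most 1. Summing over the probes of entry $j$ thus gives $\widetilde O((1-\vartheta_j)r^{-2}+r^{-1})$.

Finally, $1-\vartheta_j$ is at most the increase of $\log(\Gamma+1/T)$ over $[z_j,z_{j+2}]$. By the overlap condition, these increases sum to $\widetilde O(1)$. This proves part 3. ∎

### Proof of Lemma 3.4

By (4), $\eta\le\kappa^7s^2$. Also $e^{-\iota}\le\eta q$, since $q\ge1/T$.

*Step 1: anchors are nearly optimal.* A call through $j$ at $\omega'$ satisfies
$$U(\omega')\le u_j(\omega'-z_j+3\eta),\qquad \omega'-z_j+3\eta>0.\tag{7}$$
For every closed entry $j$ and every true or nominal $\omega''$, Lemma 3.3(1) and (3) give
$$u_j(\omega''-z_j)\le U(\omega'')+C\eta u_j.\tag{8}$$
Let $\omega_0$ be the value of $\omega'$ at the first call to a class. Let $\Omega$ be the diameter of the values $\omega'$ over all its calls. By (7) and (8) at $\omega_0$, every entry $j$ of the class has $u_j(\omega_0-z_j)\le q(\omega_0-z)+C\eta q$. Since $|u_j-q|\le2Dq$, every call satisfies
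$$U(\omega')\le q(\omega'-z)+Cq(D\Omega+\eta).\tag{9}$$

Now take calls through $j_1$ at $\omega_1$ and through $j_2$ at $\omega_2$, with $u_{j_2}\ge e^Du_{j_1}$. Applying (7) and (8) at both points and adding gives
$$(u_{j_2}-u_{j_1})(\omega_1-\omega_2)\le C\eta u_{j_2}.$$
Hence $\omega_1\le\omega_2+C\eta/D$. Among classes of one parity, the ranges of $\omega'$ are therefore ordered, up to overlaps of length $C\eta/D$. There are at most $\iota/D$ classes, and all ranges lie in $[-\iota-3,1]$. Since $\eta\le D^2$,
$$\sum_{\text{classes}}\Omega\le C\iota.\tag{10}$$

*Step 2: calibration finds a steep point.* Let $H(y)=\mathbb E\,\Gamma(y+sJ)$. It is a mixture of shifted logistic CDFs, so
$$0<H'\le H/s,\qquad |H''|\le H'/s.$$
Apply (7) at $\omega_0$ to the competing offset $z-2\iota s$, and use (3). This gives $\Gamma(z-2\iota s)\le q(1-2\iota s+5\eta)$. Also $\Gamma(z)\ge(1-C\eta)q$. Since $\Pr(J>\iota)\le e^{-\iota}$,
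$$H(y_0)\le q(1-2\iota s+6\eta),\qquad H(y_{4\iota})\ge(1-C\eta)q.$$

The average win probability at step $i$ equals $H(y_i')$ for some $y_i'$ with $|y_i'-y_i|\le\eta$. By Fact 2.2(a), the observed frequency is within $\eta(H(y_i')+q)$ of this average. It is therefore within $\kappa s(H(y_i)+q)$ of $H(y_i)$.

It follows that calibration stops at some $1\le i\le4\iota$. At that index, $H(y_{i-1})\le2q$ and $H(y_i)\le2eq$. Consecutive thresholds differ by $sq/8$, so $H(y_i)-H(y_{i-1})\ge sq/10$. The derivative bounds now give
$$cq\le H\le Cq\quad\text{and}\quad H'\ge q/100\qquad\text{on }[y-s,y+s].$$
Since $|\hat q-H(y_i')|\le C\eta q$, there is a $y^*$ with $H(y^*)=\hat q$ and $|y^*-y|\le C\eta$.

*Step 3: training aligns the contexts.* A training round yields a sample with probability at least $q/2$. The sample has mean $P(b-a(x))$, where $P=H/(H+q)$. On $[y-s,y+s]$, we have $P'\ge c$ and $|P''|\le3/s^2$, and $P$ is bounded away from 0 and 1.

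Linearizing $P$ at $y$ gives a linear model in $(x,1,b)$. Its bias is at most $C(\iota\eta/s)^2\le C\kappa^3\epsilon$, so (2) holds at accuracy $\kappa^2\epsilon$.

When both endpoints are known, so is the segment between them, and the fit is within $2\kappa^2\epsilon$ of $P$ on that segment. At the endpoints, $P-P(y^*)$ has opposite signs and magnitude at least $c\iota\eta$. Hence $b^*$ exists and $|P(b^*-a(x))-P(y^*)|\le2\kappa^2\epsilon$. Part 1 follows.

*Step 4: losses.* The conditions on a call give $U(\omega)\le U(\omega')+sq$ and $|\omega-\omega'|\le s$.

Consider a training bid or the bid in part 2. It wins with probability between $(1-2\iota s)q$ and $Cq$. Its offset is at most $z+3\iota s$, except with probability $e^{-\iota}$. By (3) and (9),
$$-C(D\Omega+\eta)\le\omega'-z\le1.$$
Its payoff is therefore at least $q(\omega'-z)-Cq(D\Omega+\iota s)$. By (9), its loss is at most $Cq(D\Omega+\iota s)$. Together with (10), this proves part 2.

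Each class takes $\widetilde O(d^2\kappa^{-4}\epsilon^{-2})$ training samples. By (10) and $s=D^2$, the quantities $D\Omega+\iota s$ sum to $\widetilde O(D)$ over classes. Training thus loses $\widetilde O(Dd^2\kappa^{-4}\epsilon^{-2})=\widetilde O(\epsilon^{-2})$.

In a calibration round, both $U(\omega)$ and the win probability are $O(q)$, so the loss is $O(\iota q)$. Calibration thus loses $\widetilde O(\eta^{-2})$ per class and $\widetilde O(D^{-1}\eta^{-2})=\widetilde O(\epsilon^{-2})$ overall. ∎

### Proof of Lemma 4.2

The assigned rounds form an initial segment of an i.i.d. sequence. Extend this sequence to length $T$, and attach a potential experiment to each round.

Step 1 has priority, and its design depends only on the contexts and on the win indicators of those experiments. Given these, its noise terms are independent and centered by Lemma 3.1. So $K=1$ is valid. Step 1 achieves accuracy $\alpha'$ with $\widetilde O(d/\alpha'^2)=\widetilde O(d^2/\alpha^2)$ samples.

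An experiment wins with probability $p=Ze^{-a(x)}/2\le1/2$. By Fact 2.2(a) with $r=\alpha'$, these probabilities sum to $M(1\pm C\alpha')$ over a completed Step 2. Hence $\hat p=p(1\pm C\alpha')$ in Step 3. By (5), the bias there is $O(\alpha')$, so (2) holds. Step 3 takes $\widetilde O(d^2/\alpha^2)$ samples, and each of its rounds yields one with probability at least $p/3$.

By Lemma 3.1(2), $U(\omega)\le F_x(\sigma)\le2ep$. An experiment therefore loses at most $C\iota p$. Summing over the three steps with Fact 2.2(a) proves the lemma. ∎

## EC.2. Auxiliary Pacing Result

### Proof of Lemma 4.1

We have $\gamma_t\le\Lambda S_t/h_t\le S_t/2$. Thus $S_t\ge\beta$, and $S_t'=S_t-\gamma_t$ lies in $[\beta/2,T\beta]$. Also $\sum_{t\le n}\gamma_t=n\beta-S_n'$.

For $t\ge2$, we have $\beta/S_t\le\log(S_t/S_{t-1}')$ and $-\gamma_t/S_t\le\log(S_t'/S_t)+(\gamma_t/S_t)^2$. Therefore
$$(\rho_t-1)(\beta-\gamma_t)\le h_t\log\frac{S_t'}{S_{t-1}'}+h_t\Big(\frac{\gamma_t}{S_t}\Big)^2.$$
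Since $h_t$ is nondecreasing, summation by parts bounds the sum of the first terms by $h_n\log(2T)$. The $i$th positive charge contributes at most $\Lambda/(2\sqrt i)$ to the second terms. Round 1 contributes at most $h_1$. ∎

## EC.3. Main Theorem Proofs

### Proof of Theorem 5.1

We analyze the algorithm without its stopping rule, and first show that the rule is rarely triggered. Lemma 4.1 applies because $\rho_t\gamma_t\le13(1+\sqrt\iota)\le\Lambda$.

*Step 1: independence and feasibility.* Fix phase $i$, of length $n_i$, and count rounds from its start. Condition on the earlier history and on this phase's contexts, HoBs, and simulated exponentials. These determine all charges, all candidate bids, and the uplift design.

The coins remain independent. By Hoeffding's inequality, with high probability the spending before round $t$ is at most
$$\sum_{\tau<t}\bar c_\tau+\sqrt{\iota V_{t-1}}=\sum_{\tau<t}\gamma_\tau+\beta/2.$$
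So at least $S_t-\beta/2\ge S_t/2$ of the allowance $t\beta$ is unspent. This covers either bid, and the algorithm does not stop.

The uplift responses are also independent, with means $v(x_t)$. Let $R_{\rm end}$ be the final width, and define
$$\nu_i=\mathbb E_x\big[\,|\hat v_{i+1}-v|(x)-R_{\rm end}(x)\big]_+.$$
Fact 2.2(b) with $K=1$ gives $\mathbb E\nu_i=O(e^{-\iota})$.

*Step 2: comparison with pairs of policies.* Let $\widehat{\mathrm{val}}$ be the policy value computed with $\hat v_i$, and let $\mathrm{gap}(\pi)=\mathrm{OPT}-\mathrm{val}(\pi)$. Define
$$M_i(\pi,\pi')=\mathbb E_x\big[\,|\hat v_i-v|\,|q_\pi-q_{\pi'}|\,\big],$$
$$Q_i=\sup_{\pi,\pi'\in\Pi}\{3M_i(\pi,\pi')-\mathrm{gap}(\pi)-\mathrm{gap}(\pi')\}\in[0,3],$$
$$\Xi_i=\sup_{\pi,\pi'\in\Pi}\{\widehat{\mathrm{val}}(\pi)+\widehat{\mathrm{val}}(\pi')+4M_{i+1}(\pi,\pi')\}.$$
Let $\pi_i$ be the average policy played in the phase, given the earlier history. It belongs to $\Pi$ because $\sum\bar c_t\le n_i\beta$.

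Fix $\pi,\pi'\in\Pi$ and a round $t$. At each context, assign the value $\hat v_i+4R_t$ to the policy with the larger win probability, and $\hat v_i-4R_t$ to the other. Both policies spend at most $\beta$, and $R_t\ge R_{\rm end}$. Taking the supremum over the pair gives
$$\Xi_i\le\mathbb E_x\sum_\pm\sup_bF_x(b)\big(\hat v_i(x)\pm4R_t(x)-\rho_tb\big)+2(\rho_t-1)\beta+4\nu_i.$$
Sum over the phase and take expectations, using that $x_t$ is independent of the past. We obtain
$$n_i\,\mathbb E\big[\Xi_i-2\widehat{\mathrm{val}}(\pi_i)\big]\le\mathcal E_i,\tag{11}$$
where, with $e_t^\pm$ denoting the two shading errors,
$$\mathcal E_i=\mathbb E\sum_t\Big[2(\rho_t-1)(\beta-\bar c_t)+4R_t(x_t)\,|F_t(b_t^+)-F_t(b_t^-)|+e_t^++e_t^-+4\nu_i\Big].$$

*Step 3: bounding $\mathcal E_i$.* Let $N$ count the rounds of the phase in which at least one candidate bid would win. Since $\pi_i\in\Pi$,
$$\mathbb EN\le\mathbb E\sum_t\big(F_t(b_t^+)+F_t(b_t^-)\big)\le2W.$$
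Only these rounds have positive charges. By Cauchy–Schwarz,
$$\sum_t(\rho_t-1)(\gamma_t-\bar c_t)\le13\sqrt\iota\sum_t\frac{\Delta_t}{\sqrt{V_t}}\le13\sqrt{\iota N\log(V_{n_i}/V_0)}.$$
With Lemma 4.1, this bounds the first part of $\mathcal E_i$ by $\widetilde O(\sqrt{1+W})$.

The second part is four times the expected sum of $R_t(x_t)$ over sampled rounds. There are at most $N$ such rounds, so it is $\widetilde O(\sqrt{dW})$ by Fact 2.2(b). The shading errors contribute $\widetilde O(\sqrt{dW}+d)$ by Lemma 3.2. Hence $\mathcal E_i\le\widetilde O(\sqrt{dW}+d)$.

*Step 4: telescoping.* For every $\pi\in\Pi$,
$$\begin{aligned}\widehat{\mathrm{val}}(\pi_i)-\widehat{\mathrm{val}}(\pi)&\le\mathrm{gap}(\pi)-\mathrm{gap}(\pi_i)+M_i(\pi,\pi_i)\\&\le\tfrac43\mathrm{gap}(\pi)-\tfrac23\mathrm{gap}(\pi_i)+\tfrac13Q_i.\end{aligned}$$
Applying this to both members of a pair gives
$$\Xi_i-2\widehat{\mathrm{val}}(\pi_i)\ge\tfrac43Q_{i+1}+\tfrac43\mathrm{gap}(\pi_i)-\tfrac23Q_i.$$
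By (11),
$$n_i\,\mathbb E\,\mathrm{gap}(\pi_i)+n_i\,\mathbb EQ_{i+1}\le\tfrac12n_i\,\mathbb EQ_i+\tfrac34\mathcal E_i.$$
Since $n_i\le2n_{i-1}$, the $Q$ terms telescope. The regret $\sum_in_i\,\mathbb E\,\mathrm{gap}(\pi_i)$ is therefore $\widetilde O(\sqrt{dW}+d)$. If $W<d$, use (1) instead. ∎

### Proof of Theorem 5.2

The price $\rho_t$ is fixed before $x_t$ is drawn. Weak duality therefore gives
$$\mathrm{OPT}\le\mathbb E\Big[\sup_bF_t(b)(v(x_t)-\rho_tb)+(\rho_t-1)\beta\Big].$$
By Lemma 4.1 and (1),
$$\mathrm{Regret}_T\le2\,\mathbb E\sum_t\text{loss}_t+\widetilde O(\sqrt{1+W}).\tag{12}$$
Condition on the start of a stage with win target $n$, and fix a scale. Let $p_t$ be the win probability in round $t$. Within the stage, $\mathbb E\sum p_t\le n$.

*Basic mode.* Screening loses $\widetilde O(d^2/\epsilon^2)$. In a passing round, $w\le w'\le w+2\epsilon$ and the top score is at least $U(\omega)$. The loss is thus at most the score minus the nominal payoff, plus $2\epsilon p_t$. By Lemma 3.3, the expected total loss is
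$$\widetilde O(\epsilon n+d^2/\epsilon^2)=\widetilde O(d^{2/3}n^{2/3}+d^2).$$

*Refined mode.* Screening gives accuracy $\alpha\le\eta$. The fine tables cover the coarse entries they replace, so every selected score is at least $U(\omega')$. All calls therefore meet the conditions of Section 3.4. Abstaining at score zero loses nothing, because $w'\ge w$ whenever this happens. There are five other kinds of rounds.

(a) *Screening* loses $\widetilde O(d^2\kappa^2/\epsilon^2)=\widetilde O(\epsilon^{-2})$.

(b) *Calibration and training* lose $\widetilde O(\epsilon^{-2})$ by Lemma 3.4(3).

(c) *Coarse probes.* If $w'\ge w$, passing from the nominal to the true value adds at most $2\eta p_t$ to the loss. In the low case it adds at most $\iota\eta/\kappa\le\iota\eta u_j/\kappa^2$. By Lemma 3.3(2) and (3), the total is $\widetilde O(\kappa^{-2}\eta^{-2})=\widetilde O(\epsilon^{-2})$.

(d) *Uplift experiments in Step 3.* Here $1-\hat p\ge\kappa/2$. By Lemma 3.4(1) and (5), the bias is $O(\kappa\epsilon)$. So (2) holds for the second regression, which takes $\widetilde O(d^2/\epsilon^2)$ samples.

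If $\hat p$ is not capped, the round loses at most $C\iota Dq$ and yields a sample with probability at least $c\kappa q$.

If $\hat p$ is capped, we are in the high case. The top score at $w^-$ is then at most $C\iota\kappa$, so $U(\omega)\le C\iota\kappa$. The extra abstention adds at most this amount to the loss, and a sample arrives with probability at least $1/5$.

In both situations the loss is at most $C\iota\kappa$ times the sampling probability. The total is $\widetilde O(\kappa d^2/\epsilon^2)=\widetilde O(\epsilon^{-2})$.

(e) *Fine-table plays.* At the nominal values, these lose $\widetilde O(\epsilon\sum p_t+\epsilon^{-2})$ by Lemma 3.3(3). If Step 4 was reached from Step 1, passing to the true value adds at most $2\epsilon p_t$.

Otherwise, a closed entry with $u_j>1-\kappa$ has the top score at $w^-$. Write $\omega^\pm=w^\pm-a(x)$. By (7) and (8),
$$U(\omega)-U(\omega^-)\ge u_j(\omega-\omega^-)-C\eta\ge(1-2\kappa)(\omega-\omega^-),$$
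where we used $\omega-\omega^-\ge\iota\eta/(2\kappa)$. Convexity gives $U(\omega^+)-U(\omega)\ge(1-2\kappa)(\omega^+-\omega)$. Passing to the true value therefore adds at most
$$(p_t-1+2\kappa)(\omega^+-\omega)\le2\kappa p_t\cdot2\alpha=4\epsilon p_t.$$

Adding (a)–(e), a refined stage loses $\widetilde O(\epsilon n+\epsilon^{-2})=\widetilde O(n^{2/3})$ in expectation.

*Summing the stages.* Let $\Phi(n)=\min\{d^{2/3}n^{2/3},\,n^{2/3}+d^{31}\sqrt n\}$, which is increasing and concave. A basic stage has $n^{1/6}<(d\iota)^{30}$. So every stage loses $\widetilde O(\Phi(n)+d^2)$, summed over its $O(\iota)$ scales.

Let $N$ be the total number of wins. There are $O(\iota)$ stages, and a stage starts only if $n\le N+1$. By Jensen's inequality, (1), and (12), the regret is $\widetilde O(\Phi(W+1)+d^2)$. This is $\widetilde O(\Phi(W))$ when $W\ge d^2$. Otherwise $W\le\Phi(W)$, and (1) applies. ∎

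### Proof of Theorem 5.3

Let $p=N/T$, $h=4B/(5N)\le1/10$, and $\rho=1/(6h)\ge1$. Then $\beta=5ph/4$. Define
$$F_0(b)=\begin{cases}pb/(2h),&0\le b\le h,\\ ph/(3h-b),&h\le b\le2h,\\ p,&2h\le b\le1/2,\end{cases}$$
and let $F_0$ rise linearly to 1 on $[1/2,3/4]$. Then $F_0(b)(1/2-\rho b)\le p/6$, with equality on $[h,2h]$. The bids $h$ and $2h$ have expected spends $ph/2$ and $2ph$.

In all instances below, the HoB is independent of the context and has mean at most $5/8$. The first context coordinate is a constant of at least $1/\sqrt2$, so the mean can be absorbed into $\phi_*$. We take $v_{t,0}=0$ and let $v_{t,1}$ be Bernoulli. Each CDF satisfies $F(b)\le p+2bF(b)$, so $W\le N+2B\le2N$. Each has slope at most $\max\{4,5p/(4h)\}$, which is within the stated bound.

Put $\ell(x,b)=F(b)(v(x)-\rho b)$. Suppose a policy $\pi$ spends exactly $\beta$. Since $\rho\ge1$, every budget-feasible algorithm has
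$$\mathrm{Regret}_T\ge T\,\mathbb E\,\ell(x,\pi(x))-\mathbb E\sum_t\ell(x_t,b_t).\tag{13}$$

*Full information.* Use $F_0$. Let contexts be uniform on $(e_1\pm e_i)/\sqrt2$ for $2\le i\le d$. For signs $\chi_i\in\{-1,1\}$, set
$$\theta_*=e_1/\sqrt2+\sqrt2\,\varepsilon\sum_i\chi_ie_i,\qquad\varepsilon=c\sqrt{d/N}.$$
Since $N\ge d^2$, a small $c$ gives $\|\theta_*\|\le1$ and $\varepsilon\le1/6$.

Half the contexts have value $1/2+\varepsilon$, and there $\ell$ is maximized at $2h$. The others have value $1/2-\varepsilon$, and there $\ell$ is maximized at $h$. The resulting policy spends exactly $\beta$. For any bid, the two suboptimalities are nonnegative and sum to at least $\varepsilon p/2$.

Flipping $\chi_i$ changes the observations only on wins at the $i$th pair of contexts. The resulting KL divergence is at most $C\varepsilon^2$ times the expected number of those wins. By (1), these expectations sum to at most $2N$ over $i$.

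For small $c$, Pinsker's inequality then bounds the total variation distance, averaged over $\chi$ and $i$, by $1/2$. Pair each $\chi$ with its flip in the coordinate of the current context. The average suboptimality per round is then at least $\varepsilon p/8$. By (13), some instance has regret at least $\varepsilon N/8=\Omega(\sqrt{dN})$. The same bound holds under binary feedback.

*Binary feedback.* We rescale the construction of Kleinberg and Leighton (2003). Use the single context $e_1$, with value $1/2$. Divide $[h,2h]$ into $K=\lceil CN^{1/3}\rceil$ equal intervals $I_j$.

Obtain $F_j$ by adding to $F_0$ a tent function on $I_j$, with slopes $\pm p/(4h)$ and height $p/(8K)$. This is a CDF because $F_0'\ge p/(4h)$ on $[h,2h]$. Under $F_j$, the maximum of $\ell$ is $p/6+\Delta_j$ for some $\Delta_j\ge p/(48K)$. Outside $I_j$, we have $\ell\le p/6$.

The maximizing bid has expected spend between $ph/2$ and $2ph$. So a policy that uses it with probability $1/2$, and otherwise mixes $h$ and $2h$, can spend exactly $\beta$. Let $T_j$ count the algorithm's bids in $I_j$. By (13),
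$$\mathrm{Regret}_T\ge\Delta_j\,(T/2-\mathbb E_jT_j).$$

Choose $j$ with $\mathbb E_0T_j\le T/K$. Each bid in $I_j$ contributes $O(p/K^2)$ to the KL divergence between the observations under $F_0$ and $F_j$. Other bids contribute nothing. The total divergence is therefore $O(N/K^3)$.

For a large constant in the definition of $K$, Pinsker's inequality gives $\mathbb E_jT_j\le T/4$. The regret is then at least $N/(192K)=\Omega(N^{2/3})$. Taking the harder of the two families completes the proof. ∎
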